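# A Simple Proof of Rate Optimality for the Adaptive Empirical Likelihood Test with at Most Four Regressors

Claude

*Autonomous unpublished manuscript*

We give a self-contained proof of Chen and Gao's theorem that their adaptive empirical likelihood test for geometrically mixing regressions detects Hölder alternatives at the optimal rate. The proof uses no normal approximation. It requires at most four regressors and a bandwidth set that reaches the optimal bandwidth. The original statement omits both restrictions, and an example shows that neither can be dropped. We also make explicit some regularity conditions on the weight, the testing region, the parametric model and the bootstrap. Under such conditions the companion theorems on fixed and local alternatives hold in every dimension. So does the theorem on size, if the variance estimator has uniform error $o_p(\log^{-3}n)$.

## 1. INTRODUCTION

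Let $(X_t,Y_t)$ be a stationary, geometrically mixing series in $R^d\times R$ with

$$Y_t=m(X_t)+\epsilon_t,\qquad \epsilon_t=\sigma(X_t)e_t,\qquad t=1,\dots,n,\tag{1.1}$$

where the $e_t$ are martingale differences with conditional variance one. The regressors may include lagged responses. For a family $\mathcal M=\{m_\theta:\theta\in\Theta\}$, we wish to test

$$H_0:\ m\in\mathcal M\tag{1.2}$$

against departures on a compact set $S$.

Härdle and Mammen (1993) compare parametric and kernel fits at one bandwidth. Horowitz and Spokoiny (2001) maximize over many bandwidths and, for independent errors, attain the adaptive rate of Spokoiny (1996). Guerre and Lavergne (2005) and Guay and Guerre (2006) obtain adaptive rates for other tests, the latter in dynamic models. Chen and Gao, henceforth CG, combine the Horowitz–Spokoiny construction with the empirical likelihood (EL) of Owen (1988) for time series. Their proof of rate optimality passes through a comparison of the original and bootstrap distributions, a central limit theorem, and eigenvalue and moment bounds for kernel matrices. Several of these steps are referred to other papers. The later approximations for maxima of quadratic statistics by Koike (2019), Imai and Koike (2025) and Cai and Hu (2026) concern Gaussian or independent inputs.

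This note derives the power results from two elementary observations.

1. *The critical value.* The difference between two independent copies of the bootstrap quadratic form is a sum with independent random signs. Hoeffding's inequality then gives the factor $\sqrt{\log\log n}$. This is the classical randomization argument (see Efron 1969), applied to a difference of squares.
2. *The statistic.* In Owen's dual form of the EL, every admissible multiplier gives a lower bound. One explicit multiplier serves for all alternatives, near or far.

The size theorem is not needed for the power results. We prove it by a Lindeberg replacement in the *linear* kernel sums, which avoids higher mixed moments of dependent quadratic forms.

Section 2 describes the test and Section 3 states the results. Section 4 shows why the statement of CG has to be corrected. Assumptions and proofs are in the appendix.

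## 2. ADAPTIVE EMPIRICAL LIKELIHOOD TEST

Let $\hat\theta$ estimate $\theta$. For a kernel $K$, a bandwidth $h$ and $x\in S$, put

$$K_t=K\Big(\frac{x-X_t}{h}\Big),\qquad \tilde m(x)=\frac{\sum_tK_t\,m_{\hat\theta}(X_t)}{\sum_tK_t},\qquad Q_t=K_t\{Y_t-\tilde m(x)\}.$$

Following Chen, Härdle and Li (2003), define

$$\ell(x;h)=-2\log\max\Big\{\prod_t np_t:\ p_t\ge0,\ \sum_tp_t=1,\ \sum_tp_tQ_t=0\Big\},\tag{2.1}$$

with value $+\infty$ if the constraints cannot be met. For a probability density $\pi$ on $S$, let $\ell(h)=\int\ell(x;h)\pi(x)\,dx$.

The bandwidth set is $\mathcal H_n=\{h_{\max}a^j\ge h_{\min}:j=0,1,\dots\}$, where $0<a<1$ and

$$h_{\max}=c_{\max}(\log\log n)^{-1/d}\ \ge\ h_{\min}\ \ge\ c_{\min}n^{-\gamma},\qquad 0<\gamma<\frac1{2d}.\tag{2.2}$$

The test statistic is

$$L_n=\max_{h\in\mathcal H_n}h^{-d/2}\{\ell(h)-1\}.\tag{2.3}$$

CG divide $L_n$ by a constant, which does not affect the test.

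Let $\sigma_n$ estimate $\sigma$. Independently of the data, draw i.i.d. $e_t^*$ with mean zero, variance one and a finite moment of order $4+\delta$. Compute $\hat\theta^*$ and $L_n^*$ from the responses $Y_t^*=m_{\hat\theta}(X_t)+\sigma_n(X_t)e_t^*$. The test rejects when $L_n$ exceeds $l_\alpha^*$, the conditional $1-\alpha$ quantile of $L_n^*$, where $0<\alpha<1$.

## 3. MAIN RESULTS

The theorems are numbered as in CG. In Assumptions A.1 and A.2, $S^+$ is a fixed compact neighbourhood of $S$, and $\theta_0$ is the true or pseudo-true parameter. Write $\omega_n=\sqrt{\log\log n}$.

**Theorem 3.1.** *Let Assumptions A.1 and A.2 hold, and suppose that*

$$\sup_{S^+}|\sigma_n-\sigma|=o_p(\log^{-3}n).\tag{3.1}$$

*Then $P(L_n>l_\alpha^*)\to\alpha$ under $H_0$.*

The power results do not need (3.1). They use the distance

$$\rho(m,\mathcal M)=\inf_{\theta\in\Theta}\Big\{\int_S(m-m_\theta)^2f\Big\}^{1/2},$$

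where $f$ is the density of $X_t$.

**Theorem 3.2.** *Let Assumptions A.1 and A.2 hold, with $\inf_S\pi>0$. If $\rho(m,\mathcal M)$ is bounded away from zero, then $P(L_n>l_\alpha^*)\to1$.*

**Theorem 3.3.** *Let Assumptions A.1 and A.2 hold, with $\inf_S\pi>0$. Let $m=m_\theta+C_n\Delta$, where $\theta$ and $\Delta$ are fixed, $C_n\to0$, and $\rho(m,\mathcal M)\ge D_3C_n$ for some $D_3>0$. If $C_n\ge Cn^{-1/2}\omega_n$ with $C$ sufficiently large, then $P(L_n>l_\alpha^*)\to1$.*

Let $\|\cdot\|_{H,s}$ be the Hölder norm of order $s$ on $S^+$, which is the $C^s$ norm for integer $s$. For $s\ge\max(2,d/4)$, put $h_s=(\omega_n/n)^{2/(4s+d)}$ and

$$B_{H,n}=\big\{m:\ \|m\|_{H,s}\le C_H,\ \ \rho(m,\mathcal M)\ge D_m(\omega_n/n)^{2s/(4s+d)}\big\}.$$

With $|\cdot|$ the maximum norm, call $S$ *regular* if $\{u\in S:|u-x|\le r\}$ has volume at least $cr^d$ for all $x\in S$ and $r\le1$. Convex bodies and closures of bounded Lipschitz domains are regular. The main theorem is the following.

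**Theorem 3.4.** *Let Assumptions A.1 and A.2 and the bound $\|m_{\theta_0}\|_{H,s}\le C$ hold uniformly over $B_{H,n}$. Let $S$ be regular and $\inf_S\pi>0$. Suppose that*

$$d\le4\qquad\text{and}\qquad h_{\min}=O(h_s).\tag{3.2}$$

*Then, for all sufficiently large $D_m$,*

$$\lim_{n\to\infty}\ \inf_{m\in B_{H,n}}P(L_n>l_\alpha^*)=1.$$

These statements differ from those of CG in two ways. First, (3.2) is a correction, as Section 4 shows. Second, we state the following conditions, which CG do not list. We do not claim that each of them is necessary.

- *Weight.* We take $\pi$ bounded above and, for power, below. CG use these bounds in their Lemma A.1.
- *Boundary.* The kernel windows extend beyond $S$, so we impose the bounds on $S^+$, and in Theorem 3.4 we take $S$ regular. CG set boundary effects aside.
- *Model.* Constants are uniform over the alternatives, and $\theta_0$ stays away from the boundary of $\Theta$. In Theorem 3.4, $m_{\theta_0}$ is as smooth as $m$.
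- *Bootstrap.* We specify the behaviour of $\hat\theta^*$ and $\sigma_n$. CG ask only that $\sigma_n$ be consistent, but the proof of their Lemma A.7 treats the original and bootstrap error variances as equal.

On the other hand, we use neither a higher-order kernel nor joint densities of the observations.

## 4. A COUNTEREXAMPLE

Take $S=[0,1]^d$ and $\pi=1$. Let the $X_t$ be i.i.d., with a $C^\infty$ density of compact support that is a positive constant on $S^+=[-1,2]^d$. Let the errors be i.i.d. $N(0,1)$ and independent of the regressors. Put

$$m_\theta(x)=\theta+c_1x_1\quad(|\theta|<1),\qquad m(x)=c_1x_1+c_1b^s\prod_{i=1}^d\cos(x_i/b),\qquad b=c_2h_s.\tag{4.1}$$

Estimate $\theta$ by least squares. Use any kernel allowed by Assumption A.1 and any $\sigma_n$ satisfying (3.1), for instance $\sigma_n=1$.

The oscillating term has mean $O(n^{-1})$ because $f$ is smooth, so Assumptions A.1 and A.2 hold with $\theta_0=0$. With a kernel of order greater than $d/2$, the assumptions of CG hold too. Given $C_H$ and $D_m$, taking $c_1$ small and then $c_2$ large puts $m$ in $B_{H,n}$ for large $n$.

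**Proposition 4.1.** *In this example, $P(L_n>l_\alpha^*)\to\alpha$ if $d\ge5$ or if $\gamma<2/(4s+d)$.*

So for $h_{\min}=c_{\min}n^{-\gamma}$, Theorem 3.4 covers exactly those $(d,s,\gamma)$ for which its conclusion holds in general. The dimension matters because $\sum_tQ_t^2$ contains the variation of $m$ within a window. This lowers $h^{-d/2}\ell(h)$ by a term of order $h^{2-d/2}$, which hides the signal when $d\ge5$.

## APPENDIX

### A.1. Assumptions

The letters $c$ and $C$ denote positive constants. The law of the data may depend on $n$, but the constants may not. Uniformity over a class means that the assumptions hold, with common constants, along every sequence drawn from it. We write "w.h.p." for "with probability tending to one".

**Assumption A.1.**

(i) $(X_t,Y_t)$ is strictly stationary and strongly mixing, with coefficients $\alpha(t)\le Ce^{-ct}$.

(ii) Given $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$, the error $e_t$ has mean zero and variance one. Also $E|\epsilon_t|^{4+\delta}\le C$ for some $\delta>0$.

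(iii) On $S^+$, $f$ and $m$ are bounded and Lipschitz, $f$ and $\sigma$ are at least $c$, and $E(\epsilon_t^4\mid X_t=x)\le C$.

(iv) $\pi$ is bounded.

(v) $K(u)=\prod_ik(u_i)$, where $k$ is symmetric, Lipschitz on $[-1,1]$ and zero elsewhere, with $\int k=1$.

**Assumption A.2.**

(i) $\Theta$ is an open subset of a Euclidean space, and $m_\theta(x)$ is twice differentiable in $\theta$. For $j=0,1,2$, $\sup_\theta|\nabla_\theta^jm_\theta|$ lies in $L^2(S^+)$. Also $\int_S(m_\theta-m_{\theta'})^2\ge c|\theta-\theta'|^2$.

(ii) $\hat\theta-\theta_0=O_p(n^{-1/2})$ for a nonrandom $\theta_0$ at distance at least $c$ from the complement of $\Theta$, and $|m_{\theta_0}|\le C$ on $S^+$. Under $H_0$, $m=m_{\theta_0}$.

(iii) $\hat\theta^*-\hat\theta=O_p(n^{-1/2})$, and w.h.p. $c\le\sigma_n\le C$ on $S^+$.

### A.2. Technical Lemmas

We use four classical inequalities. The last is needed only for Theorem 3.1 and Proposition 4.1.

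- Davydov (1968): if the σ-fields of $\xi$ and $\xi'$ have mixing coefficient $\alpha_0$, then $|\mathrm{cov}(\xi,\xi')|\le12\alpha_0^{1-2/p}\|\xi\|_{L^p}\|\xi'\|_{L^p}$ for $2<p\le\infty$.
- Rosenthal (1970): for independent centred $\xi_t$ and $p\ge2$, $E|\sum\xi_t|^p\le C_p\{(\sum E\xi_t^2)^{p/2}+\sum E|\xi_t|^p\}$.
- Hoeffding (1963): for independent fair signs $\xi_t$, constants $c_t$ and $u>0$, $P\{\sum\xi_tc_t>u(\sum c_t^2)^{1/2}\}\le e^{-u^2/2}$.
- Esseen (1968): $\sup_yP(|\xi-y|\le\eta)\le C\eta\int_{|u|\le1/\eta}|Ee^{iu\xi}|\,du$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. "Uniformly" means over $x\in S$ and $h\in\mathcal H_n$. Put $N=nh^d$, $\tau=\lceil\log^2n\rceil$ and $\Lambda=n^{(1-2d\gamma)/20}$. Then $\alpha(\tau)$ decays faster than any power of $n$, and

$$N^{-1/2}h^{-d/2}=\sqrt n/N\le C\Lambda^{-10},\qquad \#\mathcal H_n=O(\log n),\qquad \sum_{h\in\mathcal H_n}h^c\to0\ \text{ for each }c>0.\tag{A.1}$$

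Observations with $X_t\notin S^+$ receive no kernel weight, so in the sums below we set all functions of them to zero. Let $I_t=1(|X_t-x|\le h)$, $v=\sum_tE(K_t^2\epsilon_t^2)$ and $\phi_t=K_t/\sqrt v$. Then

$$v\asymp N,\qquad|\phi_t|\le CN^{-1/2}I_t,\qquad\sum_tEI_t\le CN,\qquad\int I_t\pi\le Ch^d.\tag{A.2}$$

With $g=m-m_{\theta_0}$ and $r_t=m_{\theta_0}(X_t)-m_{\hat\theta}(X_t)$, define the noise, the signal and the estimation error by

$$Z=\sum_t\phi_t\epsilon_t,\qquad D=\sum_t\phi_tg(X_t),\qquad R=\sum_t\phi_tr_t.$$

Lemmas A.1–A.4, apart from (A.6), also apply to the bootstrap sample. There $E$ is conditional on the data, $(m,\theta_0,\hat\theta,\epsilon_t)$ becomes $(m_{\hat\theta},\hat\theta,\hat\theta^*,\sigma_n(X_t)e_t^*)$, and $g=0$. The observations are then independent, (A.2) holds w.h.p. by (A.4) below, and the proofs do not use stationarity. The symbols $O_p$ and $o_p$ always refer to the joint law.

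**Lemma A.1.** *Let $W_t$ be a function of $(X_t,\epsilon_t)$.*

*(i) If $E|W_t|^{2+\delta/2}\le n^C$, then $\mathrm{var}(\sum W_t)\le2\tau\sum EW_t^2+O(n^{-2})$.*

*(ii) Let $E(|W_t|^j\mid X_t)\le C$ with $j=2$ or $4$, and let $\kappa_t$ be $K_t$, $K_t^2$ or $I_t$. Then, uniformly,*

$$\sum_t\{\kappa_tW_t-E(\kappa_tW_t)\}=o_p\{\Lambda(\sqrt N+n^{1/j})\}.$$

**Proof:** (i) Use Cauchy–Schwarz at lags below $\tau$ and Davydov's inequality at the other lags.

(ii) First let $\xi_t$ be centred functions of $(X_t,\epsilon_t)$, bounded by $M$, and let $p$ be even. Expand the $p$th power of their sum over one residue class modulo $\tau$. By Davydov's inequality, the mean of each of the at most $n^p$ monomials is within $12pM^p\alpha(\tau)$ of its value under independence. By Rosenthal's inequality, the full sum therefore has $L^p$ norm at most $C_p\tau\{(\sum E\xi_t^2)^{1/2}+M\}$. Since $p$ is arbitrary,

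$$\Big|\sum\xi_t\Big|\le\Lambda^{1/2}\Big\{\Big(\sum E\xi_t^2\Big)^{1/2}+M\Big\}\tag{A.3}$$

outside an event whose probability decays faster than any power of $n$.

Now truncate $W_t$ at $M=n^{1/j}\log n$. W.h.p. no term changes, and the mean of the sum changes by at most $CnM^{1-j}\le CM$. Apply (A.3) for every $h$ and every $x$ in an $n^{-2}$-net of $S$ of polynomial size.

Moving $x$ by at most $n^{-2}$ changes $\kappa_t$ by $O(1/n)$, unless $X_t$ lies within $n^{-2}$ of a face of the window. Cut $S^+$ into slabs of width $n^{-2}$ along each coordinate. By (A.3) for the original sample, w.h.p. every slab contains $O(\Lambda^{1/2})$ design points. So the move changes the sum and its mean by $O(M\Lambda^{1/2})$. ∎

Taking $W_t=1$ and $W_t=\epsilon_t$, and noting that $n^{1/4}\le\sqrt N$, we have w.h.p., uniformly,

$$\sum I_t\le CN,\qquad\sum K_t\ge cN,\qquad\sum K_t^2\ge cN,\qquad|Z|\le\Lambda.\tag{A.4}$$

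**Lemma A.2.** *For nonrandom functions $\psi$ and $0\le\nu\le1$,*

$$E\langle Z,\psi\rangle^2\le Ch^d\|\psi\|^2,\qquad E\Big\{\int\nu(Z^2-1)\pi\Big\}^2\le Ch^d.$$

**Proof:** By Cauchy–Schwarz and (A.2), any function $\psi$, random or not, satisfies

$$\langle\phi_t,\psi\rangle^2\le Ch^d\int\phi_t^2\psi^2\pi.\tag{A.5}$$

The first claim follows because martingale differences are orthogonal.

For the second, let $Z_t$ be the sum of the first $t$ terms of $Z$, with $Z_t=0$ for $t\le0$. Then

$$Z^2-1=\Big(\sum\phi_t^2\epsilon_t^2-1\Big)+2\sum Z_{t-1}\phi_t\epsilon_t.$$

The bracket has mean zero and variance $O(\tau/N)=o(h^d)$ by Lemma A.1(i). The other term integrates against $\nu\pi$ to a martingale. By (A.5), its variance is at most $Ch^dN^{-1}\int\sum_tE(I_tZ_{t-1}^2)\pi$. Finally,

$$\sum_tE(I_tZ_{t-1}^2)\le2\sum_tE(I_tZ_{t-\tau}^2)+2\sum_tE(Z_{t-1}-Z_{t-\tau})^2\le2\sum_tEI_t+o(1)+2\tau\le CN,$$

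by Davydov's inequality and $EZ_t^2\le EZ^2=1$. ∎

The next lemma is Owen's (1988) duality argument with an explicit remainder.

**Lemma A.3.** *Let $\ell$ be given by (2.1) with real numbers $q_t$ in place of $Q_t$. Put $U=\sum q_t$, $V=\sum q_t^2$, $T=\sum|q_t|^3$ and $M=\max|q_t|$.*

*(i) If $|\lambda|M\le1/2$, then $\ell\ge2\lambda U-\lambda^2V-2|\lambda|^3T$.*

*(ii) If $V\ge1/2$ and $|U|M\le1/32$, then $|\ell-U^2/V|\le C|U|^3T$.*

**Proof:** For feasible weights, the arithmetic–geometric mean inequality gives $\prod np_t(1+\lambda q_t)\le1$. Hence $\ell\ge\Psi(\lambda):=2\sum\log(1+\lambda q_t)$. Part (i) follows from $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$.

In (ii), the choice $\lambda=U/V$ gives the lower bound. Since $T\le MV$, the same expansion gives $\Psi(\pm8|U|)\le16U^2-32U^2V\le0=\Psi(0)$. So $\Psi$ has a stationary point with $|\lambda|\le8|U|$. At that point the weights $1/\{n(1+\lambda q_t)\}$ are feasible, and therefore $\ell=\Psi(\lambda)\le U^2/V+C|U|^3T$. ∎

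Scaling the $Q_t$ does not change (2.1). From now on, $U,V,T$ are formed from $q_t=Q_t/\sqrt v$. Put

$$\bar q_t=CN^{-1/2}I_t(1+|\epsilon_t|),\qquad w=\sum_t\phi_t^2\{m(X_t)-\tilde m(x)\}^2.$$

**Lemma A.4.** *(i) $U=Z+D+R$. Uniformly, $R=O_p(1)$ and $\|R\|=O_p(h^{d/2})$.*

*(ii) There is a random function $\zeta\ge0$, with $E\zeta\le C\Lambda^{-9}h^{d/2}$, such that w.h.p., uniformly,*

$$|q_t|\le\bar q_t\le\Lambda^{-4},\qquad V\ge1/2,\qquad|V-1-w|+T\le\zeta.$$

*For the original sample we also have, w.h.p.,*

$$w\le C(h^2+N^{-1/2}|D+R|).\tag{A.6}$$

*(iii) If $U=O_p(\Lambda)$ uniformly, as is the case when $g=0$, then uniformly*

$$\ell(h)=\int\frac{U^2}{1+w}\,\pi+o_p(\Lambda^{-5}h^{d/2}).$$

**Proof:** (i) The identity follows from the definition of $\tilde m$. By Assumption A.2, $|r_t|$ is at most $O_p(n^{-1/2})$ times a fixed square integrable function of $X_t$. Hence $\sum r_t^2=O_p(1)$ and $\max|r_t|=o_p(1)$. By Cauchy–Schwarz and (A.4), $R^2\le C\sum I_tr_t^2$, which gives both bounds.

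(ii) The fitted values, and hence $\tilde m$, are bounded w.h.p. Also $\max|\epsilon_t|=O_p(n^{1/4})$. This gives the bounds on $q_t$. Next,

$$V-1-w=\Big(\sum\phi_t^2\epsilon_t^2-1\Big)+2\sum\phi_t^2\epsilon_tm(X_t)-2\tilde m\sum\phi_t^2\epsilon_t.$$

By Lemma A.1, the three centred sums have variance $O(\tau/N)$ and are uniformly $o_p(1)$. So $V\ge1/2$ w.h.p. Let $\zeta$ be $\sum\bar q_t^3$ plus $C$ times the sum of their absolute values. Then $E\zeta\le C(\tau/N)^{1/2}$, which suffices by (A.1).

For (A.6), consider the smooth $\sum K_tm(X_t)/\sum K_t$. It is within $Ch$ of every $m(X_t)$ in the window. It differs from $\tilde m$ by $\sqrt v(D+R)/\sum K_t$, and this difference is bounded.

(iii) Lemma A.3(ii) gives $|\ell(x;h)-U^2/(1+w)|\le O_p(\Lambda^3)\zeta$. By Markov's inequality, $\sum_hh^{-d/2}\int\zeta\pi=O_p(\Lambda^{-9}\log n)$. ∎

The last two lemmas are the two observations of Section 1.

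**Lemma A.5.** *There is a constant $C_0$ such that $l_\alpha^*\le C_0\omega_n$ w.h.p., whether or not $H_0$ holds.*

**Proof:** All symbols refer to the bootstrap sample. Let $Z'$ be formed from a conditionally independent copy $(\epsilon_t')$ of the errors. Then

$$\|Z\|^2-\|Z'\|^2=\sum_tc_t,\qquad c_t=(\epsilon_t-\epsilon_t')\langle\phi_t,Z+Z'\rangle.$$

Exchanging $\epsilon_t$ and $\epsilon_t'$ preserves the joint law, reverses the sign of $c_t$, and leaves the other terms unchanged. Make these exchanges independently with probability $1/2$. Hoeffding's inequality gives

$$P\Big\{\sum c_t>2\omega_n\Big(\sum c_t^2\Big)^{1/2}\Big\}\le e^{-2\omega_n^2}=\log^{-2}n.$$

W.h.p., uniformly, $\sum\phi_t^2\epsilon_t^2\le2$ by Lemma A.1(ii), and $\|Z\|^2\le2$ by Lemma A.2 and $\sum_hh^d\to0$. The same holds for the copy. So by (A.5),

$$\sum c_t^2\le Ch^d\int\Big\{\sum\phi_t^2(\epsilon_t^2+\epsilon_t'^2)\Big\}(Z+Z')^2\pi\le Ch^d.$$

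A union bound now shows that w.h.p. $\|Z\|^2-\|Z'\|^2\le C\omega_nh^{d/2}$ for all $h$.

The bandwidth maximizing $h^{-d/2}(\|Z\|^2-1)$ is conditionally independent of $Z'$. At that bandwidth, $h^{-d/2}(\|Z'\|^2-1)=O_p(1)$ by Lemma A.2. The maximum is therefore at most $C\omega_n+O_p(1)$.

Since $w\ge0$, Lemma A.4 gives $\ell(h)\le\|Z\|^2+O_p(h^{d/2})$ uniformly. Thus $P(L_n^*>C_0\omega_n)\to0$ for some $C_0$. The conditional probability then tends to zero in probability, which proves the claim. ∎

Let $g_h(x)=\int K(u)(gf)(x-hu)\,du$, and let $S^h$ be the set of points within distance $h$ of $S$.

**Lemma A.6.** *There is a constant $A$ such that $P(L_n>l_\alpha^*)\to1$ whenever a nonrandom sequence $h\in\mathcal H_n$ satisfies*

$$h^{2-d/2}=o(\omega_n),\qquad\int_{S^h}g^2=O(\|g_h\|^2),\qquad nh^{d/2}\|g_h\|^2\ge A\omega_n.\tag{A.7}$$

**Proof:** Put $\bar D=ED=Ng_h/\sqrt v$, $\Gamma=\|\bar D\|$ and $b^2=2C_0\omega_nh^{d/2}$. Then $b=O(1)$ by (2.2), and $\Gamma\ge b$ if $A$ is large. Using the middle condition of (A.7), Cauchy–Schwarz and Lemma A.1(i) give, respectively,

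$$\sup_x|\bar D|=O(h^{-d/2}\Gamma),\qquad E\|D-\bar D\|^2=O(\tau\Gamma^2/N+n^{-2})=O(h^d\Gamma^2).$$

Scale the signal down to $\psi=b\bar D/\Gamma$. Then $\sup\psi^2=O(\omega_nh^{-d/2})$ and $\int\psi^4\pi=O(\omega_n^2)$. Choose the multiplier

$$\lambda=Z+\psi1_G,\qquad G=\{x:\ |\psi|\max_t\bar q_t\le1/4\}.$$

By Markov's inequality, uniformly in $x$,

$$P(x\notin G)\le256\,\psi^4\sum_tE\bar q_t^4=O\{\omega_n^2/(nh^{2d})\}=o(1).$$

By (A.4) and Lemma A.4(ii), w.h.p. $|\lambda q_t|\le1/2$ for all $x$ and $t$. Also $\psi^2\le\psi\bar D$. So Lemma A.3(i) gives

$$\ell(x;h)\ge Z^2+\psi\bar D1_G+2Z\bar D+2\lambda(D-\bar D+R)-\lambda^2w-C(\Lambda+|\psi|)^3\zeta.$$

Integrate the six terms against $\pi$, noting that $\|\lambda\|=O_p(1)$ and $\|\lambda^2\|=O_p(\Lambda^2)$.

- The first gives $1+O_p(h^{d/2})$ and the third gives $O_p(h^{d/2}\Gamma)$, by Lemma A.2.
- The second gives $b\Gamma\{1-o_p(1)\}$, because $\psi\bar D$ is nonrandom and nonnegative with integral $b\Gamma$.
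- The fourth gives $O_p\{h^{d/2}(1+\Gamma)\}$, by Cauchy–Schwarz.
- The fifth gives $O_p\{h^2+\Lambda^2N^{-1/2}(1+\Gamma)\}$, by (A.6).
- The sixth has mean $O(\Lambda^{-6}h^{d/2})$.

Hence

$$\ell(h)-1\ge b\Gamma\{1-o_p(1)\}-O_p\{h^2+h^{d/2}(1+\Gamma)\}.$$

The last term is $o_p(b\Gamma)$, since $h^2+h^{d/2}=o(b^2)$, $h^{d/2}=o(b)$ and $\Gamma\ge b$. Therefore $L_n\ge\{2-o_p(1)\}C_0\omega_n$, and Lemma A.5 completes the proof. ∎

### A.3. Proofs of Theorems 3.1–3.4 and Proposition 4.1

The proofs of Theorems 3.2–3.4 only verify (A.7), and can be read first.

**Proof of Theorem 3.1:** As in Neumann and Kreiss (1998), we compare the series with an independent regression. Choose a nonrandom $\delta_n$ with $\log^{-4}n\le\delta_n=o(\log^{-3}n)$ and $\sup_{S^+}|\sigma_n-\sigma|=o_p(\delta_n)$. Give each bandwidth its own tolerance $\eta_h=h^{d/4}+\delta_n\log n$. Then $\sum_h\eta_h^{1/2}\to0$. Stars mark bootstrap quantities, and all stochastic orders are uniform.

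*Step 1: Reduction to one functional.* Define the nonrandom quantities

$$\bar m=\frac{E\{K_tm_{\theta_0}(X_t)\}}{EK_t},\qquad\bar w=\sum_tE[\phi_t^2\{m_{\theta_0}(X_t)-\bar m\}^2],\qquad\nu=\frac1{1+\bar w},\qquad\beta_h=h^{-d/2}\int(1-\nu)\pi.$$

Note that $c\le\nu\le1$. For a family of functions $z=(z_h)$, put $J_h(z)=h^{-d/2}(\int\nu z_h^2\pi-1)$. Let $Z^\circ=\sum\phi_t\sigma(X_t)e_t^*$, to which Lemmas A.1 and A.2 apply unconditionally. We claim that

$$h^{-d/2}\{\ell(h)-1\}=J_h(Z)+o_p(\eta_h),\qquad h^{-d/2}\{\ell^*(h)-1\}=J_h(Z^\circ)+o_p(\eta_h+\delta_n\beta_h).\tag{A.8}$$

Lemma A.1(ii) and $\sum I_t(|r_t|+|r_t^*|)=O_p(\sqrt N)$ show that $w$ and $w^*v^*/v$ both equal $\bar w+O_p(\Lambda N^{-1/2})$. In Lemma A.4(iii) we may therefore replace $1/(1+w)$ by $\nu$, and $1/(1+w^*)$ by $\nu^*=1/(1+\bar wv/v^*)$.

Next we remove $R$. We know that $\|R\|^2=O_p(h^d)$. Taylor's formula gives

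$$R=\sqrt n(\theta_0-\hat\theta)^\top B+O_p(n^{-1/2}),\qquad B=n^{-1/2}\sum_t\phi_t\nabla_\theta m_{\theta_0}(X_t).$$

Truncate the gradient at $n$, which w.h.p. changes nothing. Cauchy–Schwarz gives $\|EB\|^2\le Ch^d$, and Lemma A.1(i) gives $E\|B-EB\|^2\le C\tau/n$. So $\langle\nu Z,B-EB\rangle=O_p(\Lambda^2n^{-1/2})=o_p(h^d)$, while by Lemma A.2,

$$\sum_hh^{-3d/2}E|\langle\nu Z,EB\rangle|^2\le C\sum_hh^{d/2}\to0.$$

Thus $\langle\nu Z,R\rangle=o_p(h^{3d/4})$, which proves the first half of (A.8). The same argument removes $R^*$: there $B^*$ and $\nu^*$ are fixed given the data, and $\|B^*\|^2=O_p(h^d)$.

Finally, write $\int(\nu^*Z^{*2}-\nu Z^{\circ2})\pi=\sum_{i,t}c_{it}e_i^*e_t^*$. Lemma A.1(ii) gives $\sum\phi_t^2\sigma^2(X_t)=1+o_p(\Lambda N^{-1/2})$, and hence $v^*/v=1+o_p(\delta_n)$. It follows that

$$|\nu^*-\nu|\le o_p(\delta_n)(1-\nu),\qquad|c_{it}|\le o_p(\delta_n)N^{-1}\int I_iI_t\pi.$$

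The conditional mean of this quadratic form is

$$\int\Big\{\nu^*-\nu\sum\phi_t^2\sigma^2(X_t)\Big\}\pi=o_p\{\delta_nh^{d/2}(1+\beta_h)\}.$$

Its conditional variance is at most $C\max|c_{it}|\sum|c_{it}|=o_p(\delta_n/n)\,o_p(\delta_nN)=o_p(\delta_n^2h^d)$. Chebyshev's inequality and a union bound complete the proof of (A.8).

By Lemma A.2, $J_h(Z)$ and $J_h(Z^\circ)$ equal $-\beta_h+O_p(\sqrt{\log n})$. On the other hand, $L_n$ and $L_n^*$ are at least $-h_{\max}^{-d/2}=-O(\omega_n)$, because $\ell\ge0$. So w.h.p. both maxima are attained in the nonrandom set $\mathcal H'=\{h:\beta_h\le\log n\}$. We now restrict $h$ to $\mathcal H'$, where both errors in (A.8) are $o_p(\eta_h)$.

*Step 2: The reference law.* Write $\phi(u)=K\{(x-u)/h\}/\sqrt v$, and put

$$Z^\dagger=\sum_t\xi_t^\dagger,\qquad\xi_t^\dagger=\phi(X_t^\dagger)\sigma(X_t^\dagger)e_t^\dagger.$$

Here $X_t^\dagger\sim f$ and $e_t^\dagger\sim N(0,1)$ are independent of each other and of everything else. Let $G_n$ be the distribution function of $\max_hJ_h(Z^\dagger)$.

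Given the $X_t^\dagger$, $Z^\dagger$ is Gaussian. Let $\Sigma(x,x')$ be its covariance at bandwidth $h$. Then $J_h(Z^\dagger)$ is a constant plus a combination $\sum\mu_j\chi_j^2$ of independent squared standard normals, with

$$\sum\mu_j^2\ge ch^{-d}\iint\Sigma^2\,\pi\otimes\pi.$$

Now $E\Sigma(x,x')$ is the cosine of the angle between two translates of the kernel in $L^2(\sigma^2f)$. It exceeds $1/2$ when $|x-x'|\le ch$. Such pairs have $\pi\otimes\pi$ mass at least $c'h^d$, by Cauchy–Schwarz over a partition of $S$ into $O(h^{-d})$ cells. Also $\iint\mathrm{var}(\Sigma)\,\pi\otimes\pi\le CnE\|\phi(X_1^\dagger)\|^4\le C/n$.

So $\sum\mu_j^2\ge c$ outside an event of probability $O(1/N)$. In that case the conditional characteristic function has modulus $\prod_j(1+4\mu_j^2u^2)^{-1/4}\le(1+cu^2)^{-1/4}$. Esseen's inequality yields

$$\sup_yP\{|J_h(Z^\dagger)-y|\le3\eta_h\text{ for some }h\}\le C\sum_h(\eta_h^{1/2}+N^{-1})\to0.\tag{A.9}$$

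Cai and Hu (2026, Proposition 2.6) give a union bound of this type with a common tolerance.

*Step 3: Replacement.* We use Lindeberg's method with a lag, in the manner of Rio (1995). Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For any real sequence $y=y_n$, put

$$F_\pm(z)=\prod_h\chi\big(\Lambda\{J_h(z)-y\mp2\eta_h\}\big)\,\chi\Big(\Lambda^{-4}\int z_h^4\pi-1\Big).$$

W.h.p. $|Z|$, $|Z^\circ|$ and $|Z^\dagger|$ are at most $\Lambda$. By (A.8), w.h.p. $F_-(Z)\le1(L_n\le y)\le F_+(Z)$, and likewise for $Z^\circ$ and $L_n^*$. By (A.9), $EF_\pm(Z^\dagger)=G_n(y)+o(1)$.

Let $F$ be either function, and use the norm

$$[z]=\max_h\big(\|z_h\|_{L^4(\pi)}+h^{-d/2}\|z_h\|_{L^{4/3}(\pi)}\big).$$

Hölder's inequality gives $h^{-d/2}|\langle\nu z_h,z_h'\rangle|\le\|z_h\|_{L^4(\pi)}[z']$, and $\|z_h\|_{L^4(\pi)}\le2\Lambda$ on the support of $F$. So the first three derivatives of $F$ are bounded in this norm by $C(\Lambda^2\log n)^3\le\Lambda^7$. Moreover $[\phi(u)]\le\varrho:=Cn^{-1/2}h_{\min}^{-d/4}$, and $n\varrho^3=O(\Lambda^{-10})$.

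Put $\xi_t=\phi_t\epsilon_t$ and $H_t=\sum_{i<t}\xi_i+\sum_{i>t}\xi_i^\dagger$. By Taylor's formula and Assumption A.1(ii),

$$EF(H_t+\xi_t)-EF(H_t+\xi_t^\dagger)=\tfrac12E\{\Phi(H_t,X_t)-\Phi(H_t,X_t^\dagger)\}+O(\Lambda^7\varrho^3),$$

where $\Phi(z,u)=\sigma^2(u)F''(z)(\phi(u),\phi(u))$. Deleting from $H_t$ the terms $\xi_i$ with $t-\tau<i<t$ changes the right side by $O(\tau\Lambda^7\varrho^3)$.

Assumption A.1(v) gives $[\phi(u)-\phi(u')]\le n^C|u-u'|^{1/4}$. Partitioning $S^+$ into small cells, we can thus approximate $\Phi$ within $n^{-2}$ by a sum of polynomially many products $a_j(z)b_j(u)$ of bounded functions. Davydov's inequality, applied to each product, shows that the expectation left after the deletion is $O(n^{-2})$. Summing over $t$,

$$EF(Z)-EF(Z^\dagger)=O(\tau\Lambda^{-3}+n^{-1})\to0.$$

The same holds for $Z^\circ$. It also holds for $F(Z^\circ)F(Z^{\circ\circ})$, where $Z^{\circ\circ}$ uses a second independent bootstrap draw and the pair is replaced by two independent copies of $Z^\dagger$. Indeed, the mixed second-order terms have mean zero on both sides. Expanding the square gives

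$$E\{E^*F(Z^\circ)-EF(Z^\dagger)\}^2\to0.$$

This use of two draws goes back to Hoeffding (1952); see also Bücher and Kojadinovic (2019).

We have shown that $P(L_n\le y)=G_n(y)+o(1)$ and $P^*(L_n^*\le y)=G_n(y)+o_p(1)$ for every sequence $y$. By (A.9), the largest jump of $G_n$ tends to zero. So for small $\varepsilon>0$ there are $y^\pm$ with $G_n(y^\pm)\to1-\alpha\pm\varepsilon$. Then $y^-\le l_\alpha^*\le y^+$ w.h.p., and every limit point of $P(L_n>l_\alpha^*)$ lies within $\varepsilon$ of $\alpha$. ∎

**Proof of Theorems 3.2 and 3.3:** Take $h=h_{\max}$, so that $h^{2-d/2}=O(h^2\omega_n)=o(\omega_n)$. Put $a_n^2=\int_Sg^2\ge c\rho^2(m,\mathcal M)$.

Suppose first that $g/a_n$ converges in $L^2(S^+)$. Then $\int_{S^h}g^2=O(a_n^2)$, and continuity of translation in $L^2$ gives $\int_S(g_h-gf)^2=o(a_n^2)$. Hence $\|g_h\|^2\ge ca_n^2$, with $c$ depending only on the lower bounds for $f$ and $\pi$. So $nh^{d/2}\|g_h\|^2\ge cn\rho^2(m,\mathcal M)/\omega_n$, and (A.7) holds in both theorems.

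It remains to show that every subsequence has a further subsequence along which $g/a_n$ converges. Assumption A.2(i) makes $\Theta$ bounded, so we may suppose that $\theta_0\to\theta_\infty\in\Theta$. In Theorem 3.2, $a_n\ge c$, and the Arzelà–Ascoli theorem applies to $m$.

In Theorem 3.3, if $\theta_\infty\ne\theta$, then $g\to m_\theta-m_{\theta_\infty}$, which is nonzero in $L^2(S)$. If $\theta_\infty=\theta$, we use $C_n=O(a_n)$, which gives $|\theta-\theta_0|=O(a_n)$ by Assumption A.2(i). In $L^2(S^+)$,

$$g=C_n\Delta+(\theta-\theta_0)^\top\nabla_\theta m_\theta+o(a_n).$$

After division by $a_n$ the coefficients are bounded, so they converge along a subsequence. ∎

**Proof of Theorem 3.4:** It suffices to treat an arbitrary sequence $m\in B_{H,n}$. By (3.2) there is an $h\in\mathcal H_n$ with $h\asymp h_s$, and $h^{2-d/2}\le1$. We verify the rest of (A.7) by the local polynomial argument of Horowitz and Spokoiny (2001).

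For $z\in S$, let $P$ be the Taylor polynomial of $u\mapsto g(z+hu)$ with all terms of degree less than $s$. Its error on $|u|\le2$ is $O(h^s)$. Put $|P|_*=\max_{|u|\le2}|P(u)|$. Since $f$ is Lipschitz,

$$g_h(z+hy)=f(z)(K*P)(y)+O(h|P|_*+h^s),\qquad|y|\le1.$$

Convolution with $K$ preserves the terms of highest degree, so it is invertible on these polynomials. The set $E_z=\{|y|\le1:z+hy\in S\}$ has volume at least $c$. Hence $\int_{E_z}(K*P)^2\ge c'|P|_*^2$ with a uniform constant. Otherwise, by compactness, a nonzero polynomial would vanish on a set of positive volume. For large $n$ it follows that

$$\int_{E_z}g_h^2(z+hy)\,dy\ge c\int_{|u|\le2}g^2(z+hu)\,du-Ch^{2s}.$$

Integrate over $z\in S$. The left side becomes at most $2^d\int_Sg_h^2$. By regularity, the integral on the right becomes at least $c\int_{S^h}g^2$. As $\pi$ is bounded below,

$$\|g_h\|^2\ge c\int_{S^h}g^2-Ch^{2s}.$$

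Now $\int_{S^h}g^2\ge cD_m^2h_s^{2s}$. For large $D_m$, the last term is therefore at most half the one before it. This gives the middle condition of (A.7), and also

$$nh^{d/2}\|g_h\|^2\ge cD_m^2\,nh_s^{2s+d/2}=cD_m^2\,\omega_n\ge A\omega_n.\qquad∎$$

**Proof of Proposition 4.1:** We show that the proof of Theorem 3.1 still applies. Its bootstrap part does not involve $g$, so only the first half of (A.8) needs checking.

Since $s\ge d/4$, we have $\sup|g|=O(\omega_nn^{-1/4})=O(\Lambda^{-4}h^{d/2})$. Lemma A.1(ii) then gives $D-\bar D=O_p(\Lambda^{-3}h^{d/2})$ and $w=\bar w+O_p(\Lambda^{-4}h^{d/2})$, where $\bar D=ED$.

The kernel $k$ is symmetric and of bounded variation, so $|g_h|\le Cb^s\min(1,b/h)^d$ with $b$ as in (4.1). As $nb^{2s+d/2}=O(\omega_n)$, we obtain

$$\bar D^2\le C\omega_nb^{d/2},\qquad h^{-d/2}\bar D^2\le C\omega_n\min(1,b/h).$$

In particular, Lemma A.4(iii) applies. By Lemmas A.2 and A.4(i), the first half of (A.8) acquires the extra term

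$$h^{-d/2}\int\nu\bar D(\bar D+2Z+2R)\pi+O_p(\Lambda^{-2})=O_p\{\omega_n\min(1,b/h)+n^{-c}\}.$$

This is $o_p(\log n)$, so w.h.p. the maximum is still attained in $\mathcal H'$.

If $\gamma<2/(4s+d)$, then $b/h\le n^{-c}$ on all of $\mathcal H_n$. If $d\ge5$, note that $\bar w=c_1^2h^2\int u_1^2K^2/\int K^2$, so that $\beta_h\asymp h^{2-d/2}\ge h^{-1/2}$. Then $h\ge c\log^{-2}n$ on $\mathcal H'$, and again $b/h\le n^{-c}$. In either case the extra term is $o_p(\eta_h)$ on $\mathcal H'$, and Steps 2 and 3 give the limit $\alpha$. ∎

## REFERENCES

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32; arXiv:1706.01031.

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Chen, S. X. and Gao, J. An adaptive empirical likelihood test for time series models. Manuscript. All statements about CG refer to this manuscript. A later version appeared in *J. Econometrics* (2007), doi:10.1016/j.jeconom.2006.12.002.

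Chen, S. X., Härdle, W. and Li, M. (2003). An empirical likelihood goodness-of-fit test for time series. *J. Roy. Statist. Soc. B* 65, 663–678.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Guay, A. and Guerre, E. (2006). A data-driven nonparametric specification test for dynamic regression models. *Econometric Theory* 22, 543–586.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* 33, 840–870.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* 21, 1926–1947.

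Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* 69, 599–631.

Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47; arXiv:1709.00353.

Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* 26, 1570–1613.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

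Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Statist.* 1, 35–61.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.
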